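\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\rad}{rad}

\title{Limits of Segment-Assignment Reformulations\\ for Big-$M$ Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound how much branch-and-bound can gain from a better segment-assignment formulation in the big-$M$ approach to piecewise linear (PWL) fitting. We consider $T$ uniformly sampled observations, $K$ segments without continuity constraints, and $\ell_1$ or $\ell_2$ loss. The big-$M$ constants must reach an explicit threshold, as all constants valid for the usual parameter box do. On every data set, the assignment constraints of Rebennack and Krasko, and the extended ones of Narula, Dey and Xie, admit variable-branching trees at most $2^{O(K)}$ times as large as the smallest tree for any segment-assignment formulation. The competing formulation may have any size, may depend on the data, and may use arbitrary disjunctions and cuts in its assignment variables. For fixed $K$, the possible saving is therefore a constant factor. The proof characterizes the smallest tree size, up to $2^{O(K)}$, as a packing number of the segment errors.
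\end{abstract}

\section{Introduction}

Offline change-point detection by piecewise linear (PWL) fitting divides $T$ ordered observations into $K$ consecutive segments and fits a line to each. The standard mixed-integer programming (MIP) models for this task have two parts. A segment-assignment block decides which observations belong to which segment. A big-$M$ value-assignment block then ties each fitted value to the line of its segment.

\citet{narula2026} strengthen the first block. Their Extended formulation has an integral assignment polytope, unlike the Basic formulation of \citet{goldberg2021} and the Alternative formulation of \citet{rebennack2020}. Integrality does not settle how far this approach can go, because the choice of variables also determines what a solver can branch on. A formulation with other variables, or a search with general disjunctions, might conceivably save a factor that grows with $T$.

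We show that this does not happen on any data set. We treat fitting without continuity constraints, for uniformly sampled data and big-$M$ constants satisfying condition~\eqref{eq:M} below. In this setting the contributions are the following.
\begin{itemize}
\item A packing number $\nu$ of the data is introduced. Every branch-and-bound tree for every segment-assignment formulation is shown to have at least $\nu/K^5$ leaves.

\item Variable-branching trees with $2^{O(K)}\nu$ leaves are constructed for both the Alternative and the Extended formulation. This is the main technical result. For fixed $K$, it shows that the Extended block reduces the smallest tree size by at most a constant factor relative to the Alternative block, and that no future block can save more than a constant factor.

\item For fixed $K$, the largest possible gain over the Basic formulation is shown to be $\Theta(T)$. The worst-case tree size at relative gap $\varepsilon$ is shown to be $\Theta(\min\{T,1/\varepsilon\}^{K-1})$, even with the best assignment block.
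\end{itemize}
Throughout, the size of a tree is its number of leaves, and formulations are compared by their smallest trees. The constant hidden in $2^{O(K)}$ is absolute.

\subsection{Literature Review}

MIP models for univariate PWL fitting have been compared through their constraints, relaxations and running times \citep{warwicker2022,narula2026}. A tighter relaxation need not give a smaller tree under a given branching rule \citep{shah2026}, and \citet{narula2026} accordingly assess their formulation by experiment. In their four settings without continuity, the ratio of total Alternative to total Extended running time lies between $0.94$ and $1.62$. Their nested variables form an incremental encoding, a type known for balanced branching \citep{yildiz2013}. Later work gives polynomial algorithms for one shared breakpoint with continuity \citep{narula2026b}. Without continuity, dynamic programming solves the problem for any $K$ \citep{bellman1969,bai2003}. We use its value functions to choose branchings.

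Lower bounds for trees with general disjunctions are given by \citet{dadush2020} and \citet{dey2023}. The closest result is that of \citet{dey2022} for lot-sizing. They exhibit many solutions whose pairwise midpoints have too small a relaxation value to lie in a leaf. Our lower bound uses their midpoint argument. These papers construct particular hard instances, whereas we show that a midpoint bound is attained, up to $2^{O(K)}$, on every instance of our problem. A result of a similar kind is known in black-box Lipschitz optimization, where packing numbers of near-optimal points describe the cost of certifying a solution up to a logarithmic factor \citep{bachoc2021}.

The upper bound borrows three geometric ideas. These are the greedy piercing of homothets in order of size \citep[see][]{dumitrescu2011}, the compression of empty scales in approximate Voronoi diagrams \citep{arya2002}, and farthest-first ordering \citep{gonzalez1985}. We prove the versions that we need.

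Section~\ref{sec:form} describes the formulations and the admissible trees. Section~\ref{sec:comp} states and proves the main theorem, Section~\ref{sec:ex} applies it to two families of data, and Section~\ref{sec:concl} concludes. Appendix~\ref{sec:app} contains the estimates behind the big-$M$ condition.

\section{Formulations and Branch-and-Bound Trees}
\label{sec:form}

Let $y_1,\ldots,y_T\in\R$ be observed at times $x_t=t$. Fix $q\in\{1,2\}$ and $2\le K\le T$, and put $d=K-1$. For $a,b\in\{0,\ldots,T\}$, write $(a,b]=\{a+1,\ldots,b\}$, which is empty if $a\ge b$, and let
\[
e(a,b)=\min_{m,c}\sum_{t\in(a,b]}|y_t-mt-c|^q .
\]
The error $e$ is nonnegative, monotone under inclusion, and zero on intervals with at most one point.

A \emph{segmentation} is an integer vector $\tau$ with $0=\tau_0\le\cdots\le\tau_K=T$. It is \emph{proper} if all these inequalities are strict. Its error vector $e(\tau)\in\R^K$ has entries $e_j(\tau)=e(\tau_{j-1},\tau_j)$, and $\OPT=\min_\tau\sum_je_j(\tau)$.

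\subsection{Value-Assignment Constraints}

Let $L^m$ and $U^m$ be the smallest and largest slopes between two data points. Let $L^c$ and $U^c$ be the smallest and largest of the numbers $y_t-L^mt$ and $y_t-U^mt$. As in \citet{narula2026}, each pair $(m_j,c_j)$ is restricted to $\Theta=[L^m,U^m]\times[L^c,U^c]$. The variable $\delta_{j,t}\in[0,1]$ indicates that observation $t$ lies in segment $j$. All formulations minimize $\sum_t|y_t-\hat y_t|^q$ subject to
\begin{equation}\label{eq:V}
|m_jt+c_j-\hat y_t|\le M_t(1-\delta_{j,t})\qquad\forall j,t.
\end{equation}
We assume throughout that
\begin{equation}\label{eq:M}
M_t\ge W:=(U^m-L^m)(T-1)\qquad\forall t.
\end{equation}

\begin{remark}[Scope of the Big-$M$ Condition]
Suppose that $\delta_{j,t}=0$ deactivates \eqref{eq:V} for all lines in $\Theta$, that is, $M_t$ bounds the difference of any two such lines at $t$. Then $M_t\ge U^c-L^c\ge W$, so \eqref{eq:M} holds. The constants printed in \citet[Appendix A]{narula2026} bound $|mt+c|$ on $\Theta$, rather than a difference of two such terms. Twice those constants therefore always satisfy \eqref{eq:M}. Without doubling, our lower bound covers them on the data sets for which they reach $W$.
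\end{remark}

\subsection{Segment-Assignment Constraints}

The three existing blocks are listed below. Each constraint is imposed for all indices for which it is defined, and each block includes $\sum_j\delta_{j,t}=1$.

\begin{enumerate}[wide]
\item[\textbf{(B)}] Basic: $\delta$ is binary, $1=r_0\le\cdots\le r_K=T$, and
\[
r_{j-1}-(T-t)(1-\delta_{j,t})\le t\le r_j+(t-1)(1-\delta_{j,t}).
\]
\item[\textbf{(A)}] Alternative: $\delta$ is binary, and
\[
\delta_{j+1,t+1}\le\delta_{j,t}+\delta_{j+1,t},\qquad \delta_{1,t+1}\le\delta_{1,t},\qquad \delta_{K,t+1}\ge\delta_{K,t}.
\]
\item[\textbf{(E)}] Extended: $X$ is binary, $X_{0,t}=0$, $X_{K,t}=1$, and
\[
\delta_{j,t}=X_{j,t}-X_{j-1,t},\qquad X_{j,t+1}\le X_{j,t},\qquad X_{j,t}\le X_{j+1,t}.
\]
\end{enumerate}

We compare these with every possible replacement.

\begin{definition}[General Formulations and Trees]
A \emph{segment-assignment formulation} consists of a convex set $R$, in a space whose coordinates include $\delta$, and a set $Z\subseteq R$ of feasible points. The assignment matrix of every proper segmentation must be the $\delta$-part of a point of $Z$. The variables $(m,c,\hat y)$ are linked to $R$ only through \eqref{eq:V}.

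A \emph{tree} has a convex set at each node, with $R$ at the root. Every point of $Z$ in an internal node lies in at least one of its children. The \emph{bound} of a node is the infimum of the objective subject to \eqref{eq:V}, to $(m_j,c_j)\in\Theta$, and to membership of the assignment variables in the node's set. The tree \emph{proves} $\theta$ if every leaf has bound at least $\theta$.
\end{definition}

This definition allows data-dependent formulations of any size, as well as arbitrary disjunctions and valid cuts in the assignment variables.

Fix a target $0<\theta\le\OPT$. Solving to optimality corresponds to $\theta=\OPT$, and a relative gap $\varepsilon$ to $\theta=(1-\varepsilon)\OPT$. Let $N^*$ be the smallest size of a tree proving $\theta$, over all segment-assignment formulations. Let $N_B$, $N_A$ and $N_E$ be the smallest sizes for the three existing blocks when there are no cuts and each branching fixes one binary variable.

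\section{Comparison of Branch-and-Bound Tree Sizes}
\label{sec:comp}

\begin{definition}[Conflicts and the Packing Number]
Two segmentations $\tau$ and $\tau'$ \emph{conflict} if
\[
\sum_{j=1}^K\min\{e_j(\tau),e_j(\tau')\}<\theta .
\]
The \emph{packing number} $\nu$ is the largest size of a set of pairwise conflicting proper segmentations.
\end{definition}

\begin{theorem}[Optimality on Every Instance]\label{thm:main}
Consider fitting without continuity, with $x_t=t$, $q\in\{1,2\}$, and constants satisfying \eqref{eq:M}. For every data set, every $2\le K\le T$, and every $0<\theta\le\OPT$,
\[
\frac{\nu}{K^5}\;\le\;N^*\;\le\;N_A,\,N_E\;\le\;2^{O(K)}\,\nu .
\]
In particular, $N_A\le2^{O(K)}N^*$ and $N_E\le2^{O(K)}N^*$.
\end{theorem}

The middle inequality holds by definition. We prove the lower bound first, and devote the rest of the section to the upper bound.

\subsection{A Lower Bound for All Formulations}

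The following estimates are proved in Appendix~\ref{sec:app}. They also show that, under \eqref{eq:M}, constraint \eqref{eq:V} admits a best fit for every segmentation.

\begin{lemma}[Optimal Lines]\label{lem:lines}
For each nonempty interval $I$ one can choose an optimal line $f_I$, with coefficients in $\Theta$, such that:
\begin{enumerate}[label=(\alph*)]
\item $|f_I(t)-y_t|\le W$ and $|f_I(t)-f_J(t)|\le W$ for all $I,J$ and $1\le t\le T$;
\item $|f_I(t)-y_t|\le W/2$ if $t$ is within $(T-1)/6$ of the first or the last point of $I$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Midpoint Bound]
$N^*\ge\nu/K^5$.
\end{proposition}

\begin{proof}
Divide $[1,T)$ into six half-open cells of equal length. Classify a proper segmentation by the cells that contain $\tau_1,\ldots,\tau_d$. There are at most $\binom{d+5}{5}\le K^5$ classes, so some class contains at least $\nu/K^5$ pairwise conflicting segmentations. Choose a point of $Z$ for each of them. Every chosen point lies in a leaf, and we show that no leaf contains two.

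Suppose a leaf contains the points for $\tau$ and $\tau'$, whose segments are $I_j$ and $I'_j$. It then contains their midpoint, whose assignment matrix we denote by $\bar\delta$. Put $J_j=I_j\cap I'_j$. If $J_j\ne\emptyset$, give segment $j$ the line $f_j=f_{J_j}$. If $J_j=\emptyset$, then $\tau_{j-1},\tau_j,\tau'_{j-1},\tau'_j$ all lie in one cell, and we take $f_j=f_{\{\tau_j\}}$. In both cases, Lemma~\ref{lem:lines}(b) applies to $f_j$ at every $t\in(I_j\cup I'_j)\setminus J_j$.

Set $\hat y_t=f_j(t)$ for $t\in J_j$, and $\hat y_t=y_t$ at all other points. Constraint \eqref{eq:V} holds with equality where $\bar\delta_{j,t}=1$. It holds by Lemma~\ref{lem:lines}(b) where $\bar\delta_{j,t}=1/2$, and by Lemma~\ref{lem:lines}(a) where $\bar\delta_{j,t}=0$. The objective is the sum of the errors of the intervals $J_j$. This is at most $\sum_j\min\{e_j(\tau),e_j(\tau')\}<\theta$, a contradiction.
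\end{proof}

\subsection{Branching Steps Shared by the Alternative and Extended Formulations}

We describe the trees for both formulations at once.

\begin{definition}[States and Splits]
A \emph{state} is a pair of integer vectors $0\le l\le u$, indexed by $0,\ldots,K$, with $l_0=u_0=0$, $l_K=u_K=T$, and $u$ nondecreasing. Its \emph{members} are the segmentations with $l\le\tau\le u$. Its \emph{secured errors} are $v_j=e(u_{j-1},l_j)$, and it is \emph{closed} if $\sum_jv_j\ge\theta$. The root state has $l_j=0$ and $u_j=T$ for $1\le j\le d$.

A \emph{split} at $(j,t)$ is allowed if $1\le j\le d$ and $\max\{l_j,u_{j-1}\}<t\le u_j$. It produces two states, one by setting $l_j=t$ and the other by setting $u_j=t-1$.
\end{definition}

The vector $u$ is always a member, and secured errors never decrease under splits. The restriction $t>u_{j-1}$ is what makes a split available in the Alternative formulation.

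\begin{lemma}[From Splits to Variable Branching]\label{lem:translate}
If the root can be split into $N$ closed states, then $N_A\le N$ and $N_E\le N$.
\end{lemma}

\begin{proof}
We translate each split into a branching and show that the relaxation at the node for a state $(l,u)$ implies
\begin{equation}\label{eq:forced}
\delta_{j,t}=1\qquad\text{for all } j \text{ and all } t\in(u_{j-1},l_j].
\end{equation}
By \eqref{eq:V}, the bound of that node is then at least $\sum_jv_j$.

For block (E), branch on $X_{j,t}$, with the value $1$ corresponding to $l_j=t$. Monotonicity gives $X_{j,t}=1$ for $t\le l_j$ and $X_{j-1,t}=0$ for $t>u_{j-1}$. This proves \eqref{eq:forced}.

For block (A), branch on $\delta_{j,t}$ in the same way. We show by induction on $j\le d$ that $\delta_{j,t}=0$ for $t>u_j$. On the range $t>u_{j-1}$, the sequence $\delta_{j,t}$ is nonincreasing. For $j=1$ this is a constraint. For $j>1$ it follows from $\delta_{j,t+1}\le\delta_{j-1,t}+\delta_{j,t}$ and the induction hypothesis. If $u_j<T$, then $\delta_{j,u_j+1}$ has been fixed to $0$, which completes the induction.

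If $j\le d$ and $l_j>u_{j-1}$, then $\delta_{j,l_j}$ has been fixed to $1$, and the same monotonicity gives \eqref{eq:forced}. For $j=K$, use $\sum_i\delta_{i,t}=1$.
\end{proof}

We need two ways of splitting a state. The first exposes one segment with a large error.

\begin{lemma}[Greedy Splitting]\label{lem:greedy}
Let $\beta\in\R^K$. Suppose every member $\tau$ of a state has $e_j(\tau)\ge\beta_j$ for some $j$. Then the state can be split into at most $K$ states, carrying distinct indices, such that the state with index $j$ has $v_j\ge\beta_j$.
\end{lemma}

\begin{proof}
Process $j=1,\ldots,d$ in order. If the current state has $v_j\ge\beta_j$, give it index $j$ and stop. If $e(u_{j-1},u_j)<\beta_j$, move on to $j+1$. Otherwise let $t\le u_j$ be least with $e(u_{j-1},t)\ge\beta_j$. Since $\beta_j>v_j\ge0$, we have $t>\max\{l_j,u_{j-1}\}$. Split at $(j,t)$, give index $j$ to the state with $l_j=t$, and continue with the other state.

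If the process does not stop, the last state has $e_j(u)<\beta_j$ for all $j\le d$. As $u$ is a member, $v_K=e_K(u)\ge\beta_K$, and this state receives index $K$.
\end{proof}

The second way uses dynamic programming values. Let $g_1,\ldots,g_K$ be functions of intervals that are monotone under inclusion and zero on the empty interval. Define
\[
F_j(b)=\min_{0=\tau_0\le\cdots\le\tau_j=b}\ \sum_{i=1}^jg_i(\tau_{i-1},\tau_i),
\qquad
\Phi_j(w)=\max_{1\le i\le j}F_i(w_i),
\]
with $F_0(0)=0$ and $\Phi_0=0$. Truncating a segmentation shows that $F_j$ is nondecreasing. Appending a segment then gives
\begin{equation}\label{eq:dp}
F_j(b)\le F_{j-1}(a)+g_j(a,b),\qquad\text{and in particular}\qquad F_j(a)\le F_{j-1}(a),
\end{equation}
for all $a$ and $b$, where $a=0$ if $j=1$. Every state satisfies
\begin{equation}\label{eq:phi}
g_j(u_{j-1},l_j)\ge\Phi_j(l)-\Phi_{j-1}(u),\qquad j=1,\ldots,K.
\end{equation}
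Indeed, if $\Phi_j(l)=F_j(l_j)$, this follows from \eqref{eq:dp}. Otherwise $\Phi_j(l)=\Phi_{j-1}(l)\le\Phi_{j-1}(u)$, and the right side is nonpositive.

\begin{lemma}[Splitting at Levels]\label{lem:levels}
Consider any state.
\begin{enumerate}[label=(\alph*)]
\item Let $\Lambda$ be a finite set of positive numbers. The state can be split into at most $\binom{|\Lambda|+d}{d}$ states in which no $x\in\Lambda$ and $j\le d$ satisfy $\Phi_j(l)<x\le\Phi_j(u)$. The \emph{patterns} $\bigl(|\{x\in\Lambda:x\le\Phi_j(l)\}|\bigr)_{j\le d}$ of these states are distinct.
\item If $\Lambda=\{s,2s,\ldots,ns\}$, each resulting state has $\sum_jg_j(u_{j-1},l_j)\ge\min\{F_K(T),ns\}-ds$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) First consider one level $x$. Process $j=1,\ldots,d$, maintaining $F_i(u_i)<x$ for $i<j$. If $F_j(l_j)\ge x$, give the state index $j$ and stop. If $F_j(u_j)<x$, move on. Otherwise let $t$ be least with $F_j(t)\ge x$. Then $l_j<t\le u_j$. Also $t>u_{j-1}$, because $F_j(u_{j-1})\le F_{j-1}(u_{j-1})<x$. Split at $(j,t)$, give index $j$ to the state with $l_j=t$, and continue with the other. A state remaining at the end receives index $K$.

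The state with index $j$ has $\Phi_i(u)<x$ for $i<j$ and $\Phi_i(l)\ge x$ for $j\le i\le d$. These properties survive further splits.

Now treat the levels one after another. The pattern of a final state determines its index at every level, so the patterns are distinct. They are nondecreasing sequences in $\{0,\ldots,|\Lambda|\}^d$, which gives the count.

(b) Replace each $\Phi_j$ by $\min\{\Phi_j,ns\}$. Inequality \eqref{eq:phi} remains true, since its left side is nonnegative. For $j\le d$, the truncated values at $l$ and $u$ differ by at most $s$. Sum \eqref{eq:phi} over $j$ and use $\Phi_K(l)\ge F_K(T)$.
\end{proof}

\subsection{Covering the Error Vectors}

The \emph{slack} of a segmentation is $\sigma(\tau)=\sum_je_j(\tau)-\theta\ge0$. For $p\in\R^d$, let
\[
\partial p=(p_1,\;p_2-p_1,\;\ldots,\;p_d-p_{d-1},\;\theta-p_d)\in\R^K .
\]
The entries of $\partial p$ sum to $\theta$. We say that $p$ \emph{covers} $\tau$ if $e(\tau)\ge\partial p$ coordinatewise.

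We will twice use the fact that an $\ell_1$ ball of radius $h$ in $\R^d$ contains at most $2^{h+3d}$ integer points. For an integer center the count is at most $2^d\binom{\lfloor h\rfloor+d}{d}\le2^{h+2d}$, and rounding the center adds at most $d/2$ to the radius.

\begin{lemma}[Small Covering Set]\label{lem:cover}
There is a set $\cP\subset\R^d$ with $|\cP|\le2^{6K}\nu$ such that every segmentation is covered by a point of $\cP$.
\end{lemma}

\begin{proof}
Given any segmentation $\tau$, put $\tau'_0=0$ and
\[
\tau'_j=\min\bigl\{\max\{\tau_j,\tau'_{j-1}+1\},\;T-K+j\bigr\}.
\]
Then $\tau'$ is proper, and its $j$th segment is either a single point or a subset of the $j$th segment of $\tau$. Hence $e(\tau')\le e(\tau)$, and it suffices to cover the proper segmentations.

Repeatedly choose a remaining proper segmentation $\tau$ of least slack $\sigma$. Remove all remaining segmentations that do not conflict with it, including $\tau$ itself. The chosen segmentations conflict pairwise, so there are at most $\nu$ rounds. We cover those removed in one round with $2^{6K}$ points.

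Let $\tau'$ be removed in the round of $\tau$. Since $\sigma(\tau')\ge\sigma$, there is a vector $z$ with
\[
\min\{e(\tau),e(\tau')\}\le z\le e(\tau'),\qquad\textstyle\sum_jz_j=\theta+\sigma .
\]
The absence of a conflict gives $\sum_j(e_j(\tau)-z_j)_+\le\sigma$. As $z$ and $e(\tau)$ have equal sums, $\|z-e(\tau)\|_1\le2\sigma$. If $\sigma=0$, the single point $p$ with $\partial p=e(\tau)$ therefore covers $\tau'$.

If $\sigma>0$, round $z_j$ down to $\pi_j\in e_j(\tau)+(\sigma/K)\Z$ for $j\le d$, and put $\pi_K=\theta-\sum_{j\le d}\pi_j$. The rounding loses less than $\sigma$ in total, so $\pi_K\le z_K$. Thus the point $p$ with $\partial p=\pi$ covers $\tau'$. The integer vector $\bigl((\pi_j-e_j(\tau))K/\sigma\bigr)_{j\le d}$ has $\ell_1$ norm at most $3K$, so it takes at most $2^{6K}$ values.
\end{proof}

Fix such a set $\cP$. From now on, $\Phi=(\Phi_1,\ldots,\Phi_d)$ refers to $g_1=\cdots=g_K=e$, and distances in $\R^d$ are measured in the $\ell_\infty$ norm. The link between $\cP$ and splitting at levels is the inequality
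\begin{equation}\label{eq:locate}
\|\Phi(\tau)-p\|_\infty\le\sigma(\tau)\qquad\text{whenever $p$ covers $\tau$.}
\end{equation}
To see this, put $P_j=\sum_{i\le j}e_i(\tau)$. The entries of $e(\tau)-\partial p$ are nonnegative and sum to $\sigma(\tau)$, so $p_j\in[P_j-\sigma(\tau),P_j]$. The number $\Phi_j(\tau)$ lies in the same interval. It is at most $P_j$ because $F_i(\tau_i)\le P_i\le P_j$ for $i\le j$. It is at least $P_j-\sigma(\tau)$ because $F_j(\tau_j)+\sum_{i>j}e_i(\tau)\ge\OPT\ge\theta$.

\subsection{Construction of the Tree}

By \eqref{eq:locate}, a segmentation has large slack unless $\Phi(\tau)$ is close to $\cP$. We therefore subdivide the range of $\Phi$ around $\cP$. To obtain a bound independent of $T$ and of the data, we skip the scales at which the nearby points of $\cP$ form one tight cluster.

A \emph{cube} is a set $Q=a+[0,s)^d$, where $s=2^k$ for some $k\in\Z$ and $a\in s\Z^d$. Any two cubes are nested or disjoint. A state \emph{lies in} $Q$ if $\Phi(l),\Phi(u)\in Q$. In that case $\Phi(\tau)\in Q$ for all its members, and \eqref{eq:phi} together with $F_K(T)\ge\theta$ gives
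\begin{equation}\label{eq:gamma}
v_j\ge\gamma_j:=(\partial a)_j-s\quad\text{for all } j,\qquad\text{where}\quad\sum_j\gamma_j=\theta-Ks .
\end{equation}
Call $Q$ \emph{near} if $\|\partial a-\partial p\|_1<4Ks$ for some $p\in\cP$. Since the entries of $\partial a-\partial p$ sum to zero, such a point satisfies $\|a-p\|_\infty<2Ks$.

\begin{lemma}[One Refinement Step]\label{lem:step}
A state lying in a cube $Q$ can be split into $2^{O(K)}$ states with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $Q$ is not near, all of them are closed.
\item Those that are not closed lie in distinct cubes $Q'\subsetneq Q$ of a common side $s'$.
\item For each such cube $Q'=a'+[0,s')^d$, there are two points of $\cP$ within distance $(2K^2+2)s'$ of $a'$ that are more than $s'/(8K^2)$ apart.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case 1: $Q$ is not near.} Put $\gamma_j^+=\max\{\gamma_j,0\}$ and $\kappa=\theta-\sum_j\gamma_j^+$. Then $v_j\ge\gamma_j^+$ and $\kappa\le Ks$. Let $\tau$ be any segmentation, and let $p\in\cP$ cover it. We have
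\[
\sum_j\max\{e_j(\tau),\gamma_j^+\}
\ge\sum_j\gamma_j+\sum_j\bigl((\partial p)_j-\gamma_j\bigr)_+
\ge\theta-Ks+\tfrac12\|\partial p-\partial a\|_1
\ge\theta+Ks .
\]
For the functions $g_j=(e-\gamma_j^+)_+$, every segmentation therefore has total value at least $Ks+\kappa$. Apply Lemma~\ref{lem:levels}(b) to these functions with $n=2K$. We obtain at most $2^{3K}$ states, each satisfying
\[
\sum_j(v_j-\gamma_j^+)\ge Ks+\kappa-ds\ge\kappa .
\]
All of them are closed.

In the remaining cases $Q$ is near. Let $\cN$ be the set of points of $\cP$ within distance $K^2s$ of $Q$. This set is nonempty. Let $\varrho$ be its diameter.

\emph{Case 2: $\varrho>s/(8K^2)$.} Put $s'=s/2$ and split at the levels $a_j+s'$, $j\le d$. This gives at most $2^{2K}$ states, each lying in a cube of side $s'$. All levels are multiples of $s'$, so the cube determines the pattern, and the cubes are distinct. Two points of $\cN$ at distance $\varrho$ satisfy (c).

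\emph{Case 3: $\varrho\le s/(8K^2)$.} Fix $p^0\in\cN$ and put $\gamma'_j=(\partial p^0)_j-2\varrho$, so that $\sum_j\gamma'_j=\theta-2K\varrho$. Every member $\tau$ satisfies at least one of the following statements.
\begin{enumerate}[label=(\roman*)]
\item It is covered by a point of $\cN$. Then $e(\tau)\ge\gamma'$.
\item It is covered by a point outside $\cN$. Then $\sigma(\tau)>K^2s$ by \eqref{eq:locate}, and hence $e_j(\tau)\ge\gamma_j+Ks$ for some $j$.
\end{enumerate}
For any $i$, Lemma~\ref{lem:greedy} thus applies with
\[
\beta_i=\min\{\gamma'_i,\gamma_i+Ks\},\qquad\beta_j=\gamma_j+Ks\quad(j\ne i).
\]
By \eqref{eq:gamma}, a state with $v_j\ge\gamma_j+Ks$ for some $j$ is closed. So at most one resulting state is not closed, and that state has $v_i\ge\gamma'_i$. Do this for $i=1,\ldots,K$, each time on the state that is not closed. We obtain at most $K^2$ states. All are closed except possibly one, which has $v\ge\gamma'$. If $\varrho=0$, that state is closed as well.

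Otherwise let $s'$ be the least power of two with $s'\ge4K^2\varrho$. Then $s'\le s/2$ and $\varrho>s'/(8K^2)$. Split the remaining state at the positive numbers among
\[
s'\bigl(\lfloor p^0_j/s'\rfloor+k\bigr),\qquad j\le d,\quad k\in\{-1,0,1,2\}.
\]
Nonpositive levels need no split, since $\Phi\ge0$. This gives at most $2^{5K}$ states, of two kinds.

A state of the first kind lies in a cube of side $s'$ whose corner is within $2s'$ of $p^0$. These cubes are distinct, as in Case~2, and two points of $\cN$ at distance $\varrho$ satisfy (c).

In a state of the second kind, all members have $\|\Phi(\tau)-p^0\|_\infty>s'$. By (i), (ii) and \eqref{eq:locate}, they have
\[
\sigma(\tau)\ge\min\{s'-\varrho,\,K^2s\}\ge2K^2\varrho .
\]
Each member therefore has $e_j(\tau)\ge\gamma'_j+2K\varrho$ for some $j$. Lemma~\ref{lem:greedy} with $\beta_j=\gamma'_j+2K\varrho$ splits the state into at most $K$ states. These are closed, because $v\ge\gamma'$.
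\end{proof}

\begin{proposition}[Matching Upper Bound]\label{prop:upper}
The root can be split into $2^{O(K)}\nu$ closed states.
\end{proposition}

\begin{proof}
The root lies in $[0,s)^d$ for a sufficiently large $s$. Starting there, apply Lemma~\ref{lem:step} repeatedly to the states that are not closed. By part (b), no cube is visited twice. Each visit produces $2^{O(K)}$ states, and only near cubes lead to further visits. It therefore suffices to show that at most $2^{O(K)}|\cP|$ near cubes are visited. This also proves termination.

Order $\cP$ by starting anywhere and always taking next a point farthest from those already taken. Let $\rad(p)$ be the distance from $p$ to the set of its predecessors, with $\rad(p)=\infty$ for the first point. The radii are nonincreasing along the order, and they have two properties.
\begin{enumerate}[label=(F\arabic*)]
\item Distinct points $p,p'$ are at distance at least $\min\{\rad(p),\rad(p')\}$.
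\item For $\eta>0$, every point of $\cP$ is at distance less than $\eta$ from a point of radius at least $\eta$.
\end{enumerate}

Fix a side $s$, and put $\eta=s/(16K^2)$ and $B=2K^2+3$. Call $p\in\cP$ \emph{active} at side $s$ if $\eta\le\rad(p)\le4Bs$.

Let $Q=a+[0,s)^d$ be a visited near cube other than the initial one. Let $p$ witness that it is near, and let $p',p''$ be the points from Lemma~\ref{lem:step}(c). Use (F2) to replace them by points $\bar p,\bar p',\bar p''$ of radius at least $\eta$. All three are within $Bs$ of $a$. Moreover $\bar p'\ne\bar p''$, since $p'$ and $p''$ are more than $2\eta$ apart. Charge $Q$ to $\bar p$.

We have $\|\partial a-\partial\bar p\|_1\le4Ks+2K\eta\le(4K+1)s$. The first $d$ entries of $\partial a/s$ are integers and determine $a$. Hence each point is charged by at most $2^{4K+1+3d}\le2^{7K}$ cubes of side $s$.

If the charged point $\bar p$ is not active, then $\rad(\bar p)>4Bs$. One of $\bar p',\bar p''$ differs from $\bar p$ and lies within $2Bs$ of it. By (F1), that point has radius at most $2Bs$, so it is active. Again by (F1), an active point is within $2Bs$ of at most one point of radius greater than $4Bs$. The number of charged points at side $s$ is therefore at most twice the number of active points.

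Finally, each point is active for at most $1+\log_2(64BK^2)=O(\log K)$ sides $s$. Summing over $s$, at most $1+2^{7K+1}\,O(\log K)\,|\cP|$ near cubes are visited. Lemma~\ref{lem:cover} completes the proof.
\end{proof}

Proposition~\ref{prop:upper} and Lemma~\ref{lem:translate} give the upper bound of Theorem~\ref{thm:main}. This half of the theorem does not use \eqref{eq:M}.

\begin{remark}[Multi-dimensional Data and Non-uniform Sampling]
The upper bound uses only that $e$ is monotone and vanishes on intervals with at most one point. For several series with shared change-points, let $e$ be the sum of their errors, impose \eqref{eq:M} on each series, and apply Lemma~\ref{lem:lines} to each series separately. Theorem~\ref{thm:main} then holds with the same constants, whatever the number of series. It also holds for arbitrary times $x_1<\cdots<x_T$ if $M_t\ge2(U^m-L^m)(x_T-x_1)$. In that case the proof of Lemma~\ref{lem:lines}(a) already makes every midpoint solution feasible.
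\end{remark}

\section{Examples}
\label{sec:ex}

\subsection{Worst-Case Tree Size}

For fixed $K$, no assignment block improves the worst-case order of complete enumeration when the problem is solved exactly. A positive gap removes the dependence on $T$.

\begin{proposition}[Worst-Case Order]
Fix $K$. Let $T>2K$, $0\le\varepsilon<1$ and $\theta=(1-\varepsilon)\OPT$. In the setting of Theorem~\ref{thm:main}, the maximum over data sets of each of $N^*$, $N_A$ and $N_E$ is $\Theta(\min\{T,1/\varepsilon\}^{K-1})$.
\end{proposition}

\begin{proof}
Since $\nu\le T^d$, Theorem~\ref{thm:main} gives the upper bound $O(T^d)$. For $\varepsilon>0$, apply Lemma~\ref{lem:levels}(b) to the root with $g_j=e$, $n=\lceil d/\varepsilon\rceil$ and $s=\OPT/n$. This gives at most $\binom{n+d}{d}=O(\varepsilon^{-d})$ closed states.

For the lower bound, take $y_t=(-1)^t$. The zero line shows that an interval of $k$ points has error at most $k$. If $k\ge3$ is odd, let $w$ be the restriction of $y$ to the interval, with its two end entries halved. Up to sign, $w$ is a sum of shifted copies of $(\frac12,-1,\frac12)$, so it is orthogonal to all lines. Thus $\langle w,y-f\rangle=k-1$ for every line $f$. Since $\|w\|_\infty\le1$ and $\|w\|_2^2\le k-1$, the error is at least $k-1$ for both losses.

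By monotonicity, every interval of $k$ points has error at least $k-2$. Hence $\theta\ge T-\varepsilon T-2K$. Put $h=\lfloor\varepsilon T\rfloor+2K+1$, and consider the proper segmentations whose interior boundaries are multiples of $h$. For any two of them, the minima of corresponding segment lengths sum to at most $T-h<\theta$, so they conflict. Therefore $\nu\ge\binom{\lfloor(T-1)/h\rfloor}{d}$. Together with $\nu\ge1$ and Theorem~\ref{thm:main}, this gives the claimed order.
\end{proof}

\subsection{The Gain over the Basic Formulation}

The Basic formulation does not share the optimality of the other two. For fixed $K$, its worst-case loss is of order $T$.

\begin{proposition}[Basic versus Extended]
In the setting of Theorem~\ref{thm:main}, $N_B\le2^{O(K)}\,T\,N^*$ for every data set. If $T$ is a multiple of $3K$, there are data for which $\theta=\OPT$ gives $N_B\ge T/3$ and $N_A,N_E\le2^{O(K)}$.
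\end{proposition}

\begin{proof}
Say that $t$ has label $j$ at a node if $\delta_{j,t}$ is fixed to $1$. In block (B), a node is infeasible if two points $t<t'$ have labels $i>j$ respectively, since then $t'\le r_j\le r_{i-1}\le t$.

Take the splits of Proposition~\ref{prop:upper} and branch on $\delta_{j,t}$ as in Lemma~\ref{lem:translate}. At each final state, branch further until every point $u_j+1\le T$, $1\le j\le d$, has a label. Only nondecreasing labelings are feasible, so this creates $2^{O(K)}$ nodes. At a feasible one, the fixings $\delta_{j,u_j+1}=0$ imply by induction that $u_j+1$ has a label greater than $j$.

Now let $t\in(u_{j-1},l_j]$. Fixing $\delta_{i,t}=1$ is infeasible for $i<j$, because of the label of $u_{j-1}+1$. It is infeasible for $i>j$, because $l_j$ has label $j$. Branching on these variables in turn adds at most $KT$ leaves and enforces \eqref{eq:forced}. Hence $N_B\le2^{O(K)}T\nu\le2^{O(K)}TN^*$.

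For the example, put $n=T/K$ and $y_t=H\lceil t/n\rceil+(-1)^t$, with $H$ sufficiently large. The segmentation $\tau^*_j=jn$ has total error at most $T$. A jump that lies in no segment of three or more points uses one boundary if it is cut. It uses two if it lies inside a two-point segment. Different jumps use different boundaries, and there are $d$ jumps and $d$ boundaries.

Every other proper segmentation therefore has a segment of at least three points that contains a jump, and this segment has error greater than $T$. So $\tau^*$ is optimal. Two segmentations with $e_j>T$ for the same $j$ do not conflict. Thus $\nu\le K+1$ and $N_A,N_E\le2^{O(K)}$.

Consider the leaf of a Basic tree that contains $\tau^*$. Take the optimal lines of Lemma~\ref{lem:lines} and the breakpoints $r_j=jn+\frac12$ for $1\le j\le d$. No three consecutive points of a segment are collinear, so at least $T/3$ points have a nonzero residual. As $H\to\infty$, the lines differ by at most $dH+O(1)$ on $[1,T]$, whereas $W\ge(T-1)H$. Hence \eqref{eq:V} is strict wherever $\delta_{i,t}=0$, and so are the two localization inequalities of (B).

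Suppose a point $t$ with nonzero residual had none of its variables fixed at this leaf. We could move a small amount of its assignment to another segment and then move $\hat y_t$ slightly toward $y_t$. The bound of the leaf would be below $\OPT$. The leaf therefore has depth at least $T/3$, and $N_B\ge T/3$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

For PWL fitting without continuity, with uniform sampling and constants satisfying \eqref{eq:M}, one packing number determines the smallest branch-and-bound tree up to $2^{O(K)}$. The Alternative and Extended blocks both attain this size by variable branching. For fixed $K$, a saving that grows with $T$ must therefore involve the value-assignment part of the model, for example through new linking constraints, or through cuts or branchings on the line coefficients.

The theorem concerns smallest trees. Its construction uses dynamic programming values, so it does not say that a solver's branching rule will find such a tree. Its constant is also far too large to predict running times. We do not know whether the ratio $N_E/N^*$ can grow exponentially in $K$, or whether a similar theorem holds with continuity constraints.

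\appendix

\section{Optimal Lines: Estimates Supporting Lemma~\ref{lem:lines}}
\label{sec:app}

Let $Y$ be the piecewise linear interpolant of the data on $[1,T]$, and put $\omega=U^m-L^m$.

\paragraph{Choice of the lines.}
If $I$ has one point, take the line of slope $L^m$ through it. Otherwise, for $q=2$, take the least-squares line. Its slope is a weighted average of the slopes between pairs of points of $I$, and its residuals sum to zero. For $q=1$, take an optimal line through two points of $I$, which exists as a vertex solution of the fitting linear program.

In every case the slope $m$ lies in $[L^m,U^m]$, and $f_I$ meets $Y$ at some $\xi_I\in[1,T]$. The intercept $Y(\xi_I)-m\xi_I$ is a convex combination of numbers $y_t-mt$, so it lies in $[L^c,U^c]$.

\paragraph{Part (a).}
The functions $f_I-Y$, $f_J-Y$ and $f_I-f_J$ are $\omega$-Lipschitz. Hence $|f_I(t)-y_t|\le\omega|t-\xi_I|\le W$. Between $\xi_I$ and $\xi_J$, the triangle inequality through $Y$ gives $|f_I-f_J|\le\omega|\xi_I-\xi_J|$. Outside this interval, the bound grows by at most $\omega$ times the distance to it. It therefore stays at most $\omega(T-1)=W$ on $[1,T]$.

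\paragraph{Part (b).}
Let $\rho_0,\ldots,\rho_n$ be the residuals of $f_I$ on $I$, listed from the end under consideration. Then $|\rho_k-\rho_0|\le\omega k$. We claim that $|\rho_0|\le\omega n/3$. This is clear for $n=0$. For $n\ge1$, optimality among all lines gives
\[
\sum_{k=0}^n w_k(n-k)=0,
\]
where $w_k=\rho_k$ if $q=2$, and $w_k$ is a subgradient of $|\cdot|$ at $\rho_k$ if $q=1$.

For $q=2$, it follows that
\[
|\rho_0|\le\omega\,\frac{\sum_kk(n-k)}{\sum_k(n-k)}=\frac{\omega(n-1)}{3}.
\]
For $q=1$, put $h=\lfloor n/3\rfloor$. Then
\[
\sum_{k>h}(n-k)=\frac{(n-h-1)(n-h)}{2}\le\frac49\sum_{k=0}^n(n-k).
\]
Since $|w_k|\le1$, the residuals $\rho_0,\ldots,\rho_h$ can be neither all positive nor all negative. Hence $|\rho_0|\le\omega h$, and the claim follows.

The residual at either end of $I$ is thus at most $W/3$ in absolute value. Moving a distance of at most $(T-1)/6$ changes it by at most $W/6$. This proves (b). \qed

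\end{document}
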